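\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SAT}{\mathrm{SAT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Read}{Read}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tr}{tr}

\title{Classifying Structural Hardness of SAT Modulo Theories:\\
Which Constraints Are as Hard as Cycles for Treewidth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer Set Programming (ASP) extends satisfiability (SAT) by the requirement that derivations are acyclic. This has a measurable effect: a formula of treewidth $k$ can be turned into a normal logic program of treewidth $O(k/\log k)$. We ask which other constraints have such power. We consider SAT modulo an arbitrary fixed structure with finitely many relations, where neither equality nor negation has to be available, and prove a dichotomy. Either the constraints are finite-domain constraints in disguise, and the problem translates into SAT with linear treewidth, or they decrease the treewidth of SAT by every constant factor. For $\omega$-categorical structures, the second case always gives a logarithmic factor. Hence each such theory either reduces to SAT or admits a reduction from normal ASP, in polynomial time and with linear treewidth. For every infinite, finitely bounded homogeneous structure with equality and negation, we also find the exact cost. If $f(k)$ is the number of orbits of $k$-tuples, the problem is solvable in time $f(k)^{1+o(1)}\poly(n)$ on a given decomposition of width $k$. The exponent $1$ is optimal under the randomized Strong Exponential Time Hypothesis for clauses of unbounded length. Without any hypothesis, model-preserving translations of this problem into SAT need treewidth $\Theta(\log f(k))$.
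\end{abstract}

\section{Introduction}

Answer Set Programming (ASP)~\cite{BET} describes the solutions of a problem as the answer sets of a logic program. For normal programs, deciding whether an answer set exists is NP-complete, just like SAT. The difference is that every true atom needs a derivation, and derivations must not run in a cycle. Normal ASP is thus SAT together with one global constraint, acyclicity~\cite{GJR}. Many other formalisms have the same design, with another constraint in its place.

\begin{example}[Acyclicity as a Theory]\label{ex:intro}
Let $F$ be a formula whose variables $z_{xy}$ select edges $(x,y)$ of a directed graph. The selected edges are acyclic if and only if the implications $z_{xy}\to x<y$ can be satisfied in $(\Q,<)$. Replacing $(\Q,<)$ by $(\{0,1\},\neq)$ asks for a bipartite selection instead. Other structures yield equality logic, reasoning about time intervals, or reasoning about partial orders.
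\end{example}

Treewidth tells these formalisms apart. On instances of size $n$ and treewidth $k$, SAT takes time $2^{O(k)}\poly(n)$, while the known bound for normal ASP is $2^{O(k\log k)}\poly(n)$~\cite{H22}. Hecher~\cite{H23} showed that this difference can be put to use. By encoding assignments as orderings, he reduced SAT of treewidth $k$ to normal ASP of treewidth $O(k/\log k)$. His construction is tailored to positive cycles, so it leaves open what the source of the saving is. We study three questions.
\begin{itemize}
\item Which theories can decrease the treewidth of SAT by more than a constant factor?
\item Is the factor $\log k$ peculiar to cycles? Can a theory lie strictly between SAT and normal ASP and save, say, a factor $\log\log k$?
\item Which quantity determines the exact cost of a theory for treewidth?
\end{itemize}

\smallskip\noindent\textbf{Contributions.}
Let $\SAT(\B)$ denote SAT modulo a fixed structure $\B$ with finitely many relations.
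\begin{itemize}
\item First, we classify \emph{all} such structures (Theorems~\ref{thm:structure} and~\ref{thm:dichotomy}). If $\B$ is \emph{essentially finite}, a combinatorial condition, then $\SAT(\B)$ reduces to SAT with linear treewidth. Otherwise, for every $\varepsilon>0$, SAT of treewidth $k$ reduces to $\SAT(\B)$ of treewidth $\varepsilon k+O(1)$. All these reductions take polynomial time.
\item Second, we prove a gap. If $\B$ is $\omega$-categorical and not essentially finite, the treewidth drops to $O(k/\log k)$. Normal ASP is therefore the weakest of these theories (Corollary~\ref{cor:asp}). The same gap holds for every homomorphism-closed family of forbidden patterns that is definable in monadic second-order logic (Corollary~\ref{cor:mso}). For model-preserving translations into SAT, we get an unconditional gap between treewidth $O(k)$ and $\Omega(k\log k)$ for $\omega$-categorical $\B$ (Theorem~\ref{thm:translation}).
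\item Finally, we determine the cost of every \emph{local} theory that is not essentially finite (Theorem~\ref{thm:exact}). This covers acyclicity and all infinite, finitely bounded homogeneous structures with equality and negation. If $f(k)$ counts the maximal types of $k$ variables, the time is $f(k)^{1+o(1)}\poly(n)$. Under the randomized Strong Exponential Time Hypothesis for unbounded clauses, the exponent $1$ cannot be lowered. Unconditionally, translations into SAT need treewidth $\Theta(\log f(k))$.
\end{itemize}

\smallskip\noindent\textbf{Related Work.}
For logic programs, the dependence on treewidth has been refined by the size of the strongly connected components~\cite{FH,H23}. Lower bounds of the form $2^{\Omega(k\log k)}$ go back to Lokshtanov, Marx, and Saurabh~\cite{LMSa}. They also obtained optimal bases from SAT with unbounded clauses~\cite{LMSb}. Bonamy et al.~\cite{Bon} store a value as a position relative to reference vertices in an ordering. Our Lemma~\ref{lem:selmem} extends this idea to arbitrary theories. Over finite domains, optimal bases are known for whole families of constraint languages, see for instance~\cite{Gre}.

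Over $\omega$-categorical structures, constraint satisfaction is polynomial for bounded treewidth~\cite{BD}. Closest to our work, Dabrowski et al.~\cite{DJOO} gave a fixed-parameter algorithm for theories with the patchwork property. They proved $2^{\Omega(k\log k)}$ lower bounds for several individual calculi, including Allen's interval algebra, under the Exponential Time Hypothesis (ETH). Our upper bound uses their dynamic programming scheme. What we add are lower bounds for all theories of a class, with the exact exponent in the local case.

\section{Preliminaries}

Logarithms are to base $2$, and $[w]=\{1,\dots,w\}$.

\smallskip\noindent\textbf{Tree Decompositions (TDs).}
A TD of a graph is a tree with a bag $\chi(t)$ of vertices at each node $t$. Every vertex and every edge lies in a bag, and the nodes whose bags contain a given vertex are connected. The width is the largest bag size minus one. The \emph{primal graph} of a formula or program joins two variables if they share a clause or rule. Inputs always come with a TD of their primal graph, and reductions output one. We write $k$ for its width and $n$ for the total input size. A reduction is \emph{width-linear} if it takes polynomial time and produces width $O(k+1)$.

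\smallskip\noindent\textbf{Answer Set Programming.}
A normal program consists of rules $a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j$ and of integrity constraints, which have no head. A set $I$ of atoms is an answer set if it violates no integrity constraint and equals the set of atoms derivable by the rules, when every $\neg c$ is evaluated in $I$. \emph{Normal ASP} is the problem of deciding whether an answer set exists.

\begin{proposition}[\cite{H22}]\label{prop:asp}
Normal ASP of width $k$ reduces in polynomial time to SAT of width $O(k\log k)$.
\end{proposition}

\smallskip\noindent\textbf{Templates.}
A \emph{template} $\B$ is a nonempty set $B$ with finitely many relations, whose arities lie between $1$ and $\rho$. A \emph{constraint} is an expression $R(x_1,\dots,x_j)$, where $R$ is one of these relations and variables may repeat. A set of constraints is \emph{satisfiable} if some assignment of values in $B$ makes all of them true. Equality and complements are available only if they are among the relations.

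A countable template is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $k$-tuples for every $k$. It is \emph{homogeneous} if every isomorphism between finite substructures extends to an automorphism. It is \emph{finitely bounded} if, for some $r$, a finite structure embeds into $\B$ whenever all its substructures with at most $r$ elements do. Homogeneous templates are $\omega$-categorical.

\smallskip\noindent\textbf{SAT Modulo a Template.}
An instance of $\SAT(\B)$ has Boolean variables and \emph{theory variables}, which range over $B$. It consists of clauses over the Boolean variables and of \emph{guarded constraints} $z\to C$, where $z$ is a Boolean variable and $C$ is a constraint. An assignment of the Boolean variables \emph{selects} the constraints whose guards are true. It is a \emph{model} if it satisfies all clauses and the selected constraints are satisfiable. The problem is to decide whether a model exists. The primal graph has both kinds of variables as vertices and joins those that share a clause or a guarded constraint. A reduction is \emph{model-preserving} if the models of the output, restricted to the Boolean variables of the input, are exactly the models of the input.

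\smallskip\noindent\textbf{Gadgets.}
A \emph{gadget} on a set $X$ of \emph{terminals} is a finite set of constraints. Its variables outside $X$ are \emph{private}. A tuple in $B^X$ \emph{satisfies} the gadget if it extends to an assignment that makes all its constraints true. When gadgets are combined, their private variables are renamed apart. The \emph{overhead} of a gadget is the largest size of a connected component of its primal graph after the terminals are deleted.

\smallskip\noindent\textbf{Hypotheses.}
A refutation of ETH was announced in 2026, see~\cite{LV}, so we do not assume it. We use the following two hypotheses, both for bounded-error randomized algorithms.
\begin{itemize}
\item \emph{pw-ETH}: for some $\delta>0$, SAT with a given path decomposition of width $k$ cannot be decided in time $2^{\delta k}\poly(n)$. This is a variant of the hypothesis of Lampis and Vasilakis~\cite{LV}, who state it in little-$o$ form.
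\item \emph{CNF-SETH}: for no $\delta>0$ can SAT with $w$ variables and clauses of unbounded length be decided in time $2^{(1-\delta)w}\poly(n)$. A failure of the version for bounded clause length is not known to refute it, see~\cite{Kun}.
\end{itemize}
Only the reduction of Section~\ref{sec:lower} uses randomness.

\section{Decreasing Treewidth of SAT via Arbitrary Theories}

Our plan is to store many bits in one theory variable. For this we need many conditions on the variable that exclude each other. The conditions may refer to auxiliary variables, provided that these are few and can be shared. We first show that such conditions exist unless the theory is a finite-domain theory.

\subsection{Which Theories Can Tell Many Values Apart?}

The \emph{shape} of a constraint is its relation together with the information which positions hold the same variable.

\begin{definition}\label{def:finite}
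A template is \emph{essentially finite} if there is a finite nonempty set $D$ of colors, and for each shape a set of \emph{admissible} colorings of its variables, such that the following holds. A finite set of constraints is satisfiable if and only if some coloring of its variables is admissible on every constraint.
\end{definition}

\begin{definition}\label{def:selector}
A \emph{selector of order $q$} consists of gadgets $U_{ij}(x,\bar y)$ and $V_{ij}(x,\bar y)$ for $0\le i<j<q$, where $\bar y$ lists $\rho-1$ further terminals, such that
\begin{itemize}
\item[(S1)] each conjunction $U_{ij}(x,\bar y)\wedge V_{ij}(x,\bar y)$ is unsatisfiable, and
\item[(S2)] $\bigwedge_{i<j}\bigl(U_{ij}(x_i,\bar y_{ij})\wedge V_{ij}(x_j,\bar y_{ij})\bigr)$ is satisfiable, where all $x_i$ and all entries of the $\bar y_{ij}$ are distinct variables.
\end{itemize}
\end{definition}

\begin{example}\label{ex:selectors}
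Every finite template is essentially finite. So is $(\N,\neq)$, with one color, because only the shape $x\neq x$ can cause unsatisfiability. For $(\Q,<)$, the gadgets $U=(x<y)$ and $V=(y<x)$ form a selector of every order: choose $x_0<x_1<\cdots$ and place $y_{ij}$ between $x_i$ and $x_j$. For an infinite template with both $=$ and $\neq$, we can take $U=(x=y)$ and $V=(x\neq y)$.
\end{example}

In general there is no negation from which to obtain $V$. We therefore pass to a maximal consistent set of constraints, where every missing constraint is refuted by a gadget. Then we count twin classes, as is done for the speeds of hereditary properties~\cite{BBW,LT}.

\begin{theorem}[Colors or Selectors]\label{thm:structure}
Every template is either essentially finite or has selectors of every order, but not both. In the second case, if the template is $\omega$-categorical, there is one pair $U,V$ of gadgets such that $U_{ij}=U$ and $V_{ij}=V$ give a selector of every order.
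\end{theorem}

\begin{proof}
Suppose first that a template has a color set $D$ and a selector of order $q>|D|$. In an admissible coloring of the conjunction in (S2), two variables $x_i,x_j$ get the same color. This yields an admissible coloring of $U_{ij}(x,\bar y)\wedge V_{ij}(x,\bar y)$, contradicting (S1). So the two cases exclude each other.

Let $\Omega$ be a countably infinite set of variables. Up to renaming, there are countably many satisfiable finite sets of constraints. Place infinitely many copies of each of them on pairwise disjoint parts of $\Omega$. Then go through all constraints over $\Omega$, and add each one if all finite subsets remain satisfiable. The resulting set $M$ has three properties.
\begin{itemize}
\item[(i)] Every finite subset of $M$ is satisfiable.
\item[(ii)] $M$ contains infinitely many variable-disjoint copies of every satisfiable finite set.
\item[(iii)] For every constraint $C\notin M$ over $\Omega$, some finite $K\subseteq M$ makes $K\cup\{C\}$ unsatisfiable.
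\end{itemize}
Call $a,b\in\Omega$ \emph{twins} if exchanging them maps $M$ onto itself. This is an equivalence relation, since $(a\,c)=(a\,b)(b\,c)(a\,b)$ for distinct $a,b,c$.

\emph{Case 1: there are finitely many twin classes.}
Let $D$ be the set of infinite classes, which is nonempty. Call a coloring of a shape admissible if renaming its variables injectively, each into its color class, gives a constraint of $M$. This does not depend on the renaming, because any two such renamings differ by a product of exchanges of twins.

If a finite set $G$ of constraints has an admissible coloring, rename all its variables injectively into their color classes. The result is a subset of $M$, so $G$ is satisfiable by (i). Conversely, let $G$ be satisfiable. The finite classes contain only finitely many variables, so by (ii) some copy of $G$ in $M$ avoids them. The classes of its variables form an admissible coloring. Hence the template is essentially finite.

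\emph{Case 2: there are infinitely many twin classes.}
Call $a,b$ \emph{separated} if there are a constraint $C(x,\bar y)$ and a tuple $\bar c$ of distinct variables in $\Omega\setminus\{a,b\}$ such that exactly one of $C(a,\bar c)$ and $C(b,\bar c)$ lies in $M$. By Ramsey's theorem, there is an infinite set $S$ of pairwise non-twins in which either all pairs are separated or none is.

Assume that none is, and take distinct $a,b\in S$. As they are not twins, there is a constraint $C(a,b,\bar c)\in M$ with $C(b,a,\bar c)\notin M$, where $\bar c$ lists its variables other than $a,b$. Choose $d\in S$ outside $a,b,\bar c$. Since the pairs $\{a,d\}$, $\{a,b\}$, and $\{b,d\}$ are not separated,
\[
C(a,b,\bar c)\in M\;\Rightarrow\;C(d,b,\bar c)\in M\;\Rightarrow\;C(d,a,\bar c)\in M\;\Rightarrow\;C(b,a,\bar c)\in M .
\]
This is a contradiction. So all pairs in $S=\{a_0,a_1,\dots\}$ are separated.

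Fix $i<j$, with witnesses $C$ and $\bar c_{ij}$. Suppose that $C(a_i,\bar c_{ij})\in M$ and $C(a_j,\bar c_{ij})\notin M$; the other case is symmetric. Let $U_{ij}=\{C(x,\bar y)\}$. Apply (iii) to $C(a_j,\bar c_{ij})$, and obtain $V_{ij}$ from the set $K$ by renaming $a_j$ to $x$ and $\bar c_{ij}$ to $\bar y$. All other variables of $K$ become private, and $\bar y$ is padded with unused terminals if necessary. The renaming is injective, so (S1) holds. For any finite set of indices, substitute $a_i$ for $x_i$, $\bar c_{ij}$ for $\bar y_{ij}$, and the original variable for each private one. This maps the conjunction in (S2) into a finite subset of $M$. A satisfying assignment of that subset exists by (i), and it pulls back along the substitution. So (S2) holds.

Finally, let the template be $\omega$-categorical. The tuples satisfying a gadget form a union of orbits, so gadgets with $\rho$ terminals define only finitely many relations. By Ramsey's theorem, on an infinite set of indices all $U_{ij}$ define the same relation, and so do all $V_{ij}$. Conditions (S1) and (S2) depend only on these relations. Hence one pair of gadgets serves for all $i<j$.
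\end{proof}

\subsection{Decreasing Treewidth by Storing Bits in Theory Variables}

Our reduction uses the template only through the following notion.

\begin{definition}\label{def:memory}
A \emph{memory} of \emph{capacity} $w$ on terminals $X$ consists of finite sets $\Gamma_{i,0},\Gamma_{i,1}$ of gadgets on $X$, for $i\in[w]$. A tuple \emph{shows} bit $v$ at position $i$ if it satisfies some gadget of $\Gamma_{i,v}$. We require that
\begin{itemize}
\item[(M1)] no tuple shows both $0$ and $1$ at the same position, and
\item[(M2)] for every $\alpha\in\{0,1\}^w$, some tuple shows $\alpha_i$ at every position $i$.
\end{itemize}
The overhead of a memory is the largest overhead of its gadgets.
\end{definition}

\begin{lemma}[Memories from Selectors]\label{lem:selmem}
Let a selector of order $2^\beta$ have at most $\kappa$ private variables per gadget. For every $N$, there is a memory of capacity $N\beta$ with at most $N+\rho4^\beta$ terminals and overhead at most $\kappa$. It can be computed in time polynomial in $N$ and the size of the selector.
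\end{lemma}

\begin{proof}
The terminals are the entries of all $\bar y_{ij}$ and $N$ further variables, the \emph{registers}. For a register $x$ and $0\le i<2^\beta$, let
\[
\gamma_i(x)\;=\;\bigwedge_{j>i}U_{ij}(x,\bar y_{ij})\;\wedge\;\bigwedge_{j<i}V_{ji}(x,\bar y_{ji}).
\]
The positions are the pairs $(x,l)$ of a register $x$ and an index $l\in[\beta]$. Let $\Gamma_{(x,l),v}$ consist of all $\gamma_i(x)$ such that the $l$-th bit of $i$ is $v$. By (S1), $\gamma_i(x)\wedge\gamma_j(x)$ is unsatisfiable for $i\neq j$, which gives (M1). For (M2), fix a solution of the conjunction in (S2), and give the $\bar y_{ij}$ their values in it. If a register is to hold the bits of $i$, give it the value of $x_i$.
\end{proof}

\paragraph{Reading a Memory.}
For a literal $\lambda$ and a set $\Gamma=\{\gamma_1,\dots,\gamma_s\}$ of gadgets, let $\Read(\lambda,\Gamma)$ consist of
\begin{align}
&\neg\lambda\vee u_0,\qquad \neg u_s, \label{eq:ends}\\
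&\neg u_{j-1}\vee z_j\vee u_j &&\text{for every } j\in[s], \label{eq:chain}\\
&z_j\to C &&\text{for every } j\in[s] \text{ and } C\in\gamma_j. \label{eq:guard}
\end{align}
The Boolean variables $u_j,z_j$ and the private variables are fresh in every use. We also allow the constant $\lambda=\top$.

If $\lambda$ is true, then Formulas~\eqref{eq:ends} and~\eqref{eq:chain} force some $z_j$ to be true, and by Formulas~\eqref{eq:guard} the terminals satisfy $\gamma_j$. Conversely, if the terminals satisfy $\gamma_j$, we can set $u_0,\dots,u_{j-1},z_j$ to true and the other fresh Boolean variables to false. If $\lambda$ is false, we can set all of them to false. So $\Read(\lambda,\Gamma)$ says exactly that if $\lambda$ is true, the terminals satisfy a gadget of $\Gamma$.

\paragraph{The Reduction.}
The reduction $\mathcal R$ takes a memory of capacity $w$ and a CNF formula $F$ with a TD whose bags have size at most $w$. Every node $t$ gets its own copy $X_t$ of the terminals, and the variables of $\chi(t)$ get distinct positions in this copy. If $v\in\chi(t)$ has position $i$, we write $\Gamma_t(v)$ and $\Gamma_t(\neg v)$ for the copies of $\Gamma_{i,1}$ and $\Gamma_{i,0}$ on $X_t$. The output has three blocks.

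\smallskip\noindent\textbf{Block 1: Original Variables.}
For every variable $v$ of $F$, choose one node $t$ with $v\in\chi(t)$ and add
\begin{equation}\label{eq:orig}
\Read(v,\Gamma_t(v)),\qquad \Read(\neg v,\Gamma_t(\neg v)).
\end{equation}

\noindent\textbf{Block 2: Agreement.}
For every tree edge $tt'$ and every $v\in\chi(t)\cap\chi(t')$, take a fresh Boolean variable $y$ and add
\begin{equation}\label{eq:agree}
\Read(y,\Gamma_{t''}(v)),\qquad \Read(\neg y,\Gamma_{t''}(\neg v))\qquad\text{for both } t''\in\{t,t'\}.
\end{equation}

\noindent\textbf{Block 3: Clauses.}
For every clause $K$ of $F$, choose a node $t$ whose bag contains its variables and add
\begin{equation}\label{eq:clause}
\Read\Bigl(\top,\ \bigcup\nolimits_{\lambda\in K}\Gamma_t(\lambda)\Bigr).
\end{equation}

\subsection{Guarantees and Implications of the Reduction}

\begin{lemma}[Width]\label{lem:width}
Reduction $\mathcal R$ takes time polynomial in the sizes of $F$, its TD, and the memory. If the memory has $m$ terminals and overhead $\kappa$, the output has width at most $2m+\kappa+3$. If the TD of $F$ has one node, the width is at most $m+\kappa+3$.
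\end{lemma}

\begin{proof}
Keep the tree, use the bag $X_t$ at node $t$, and subdivide each edge $tt'$ by the bag $X_t\cup X_{t'}$. Attach a bag $X_t\cup\{v\}$ for each variable $v$ in Block~1, and a bag $X_t\cup X_{t'}\cup\{y\}$ for each variable $y$ in Block~2. Each $\Read(\lambda,\Gamma)$ on $X_t$ is covered by a path of bags. These consist of $X_t$, the variable of $\lambda$, the variables $u_{j-1},u_j,z_j$, and at most one component of private variables of $\gamma_j$, in increasing order of $j$. Attach this path to a bag that contains $X_t$ and the variable of $\lambda$.
\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
Reduction $\mathcal R$ is model-preserving. If only (M1) holds, every model of the output still restricts to a model of $F$.
\end{lemma}

The proof is in Appendix~\ref{app:correct}. We can now answer the first two questions.

\begin{theorem}[Dichotomy and Gap]\label{thm:dichotomy}
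Let $\B$ be a template.
\begin{enumerate}
\item If $\B$ is essentially finite, then $\SAT(\B)$ has a width-linear reduction to SAT and is decidable in time $2^{O(k)}\poly(n)$.
\item If $\B$ is not essentially finite, then for every $\varepsilon>0$, SAT of width $k$ reduces to $\SAT(\B)$ of width $\varepsilon k+O(1)$. Under pw-ETH, $\SAT(\B)$ is not decidable in time $2^{O(k)}\poly(n)$.
\item If $\B$ is $\omega$-categorical and not essentially finite, then SAT of width $k$ reduces to $\SAT(\B)$ of width $O(k/\log k)$. Under pw-ETH, $\SAT(\B)$ is not decidable in time $2^{o(k\log k)}\poly(n)$.
\end{enumerate}
All three reductions are model-preserving and take polynomial time.
\end{theorem}

\begin{proof}
(1) Replace each theory variable by $\lceil\log|D|\rceil$ Boolean variables, and map their assignments onto $D$. For each guarded constraint $z\to C$ and each assignment that describes an inadmissible coloring of $C$, add a clause that forbids this assignment when $z$ is true. Bags grow by a constant factor, and Definition~\ref{def:finite} gives correctness. SAT of width $O(k)$ is decidable in time $2^{O(k)}\poly(n)$.

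(2) Fix $\beta\ge2/\varepsilon$ and, by Theorem~\ref{thm:structure}, a selector of order $2^\beta$. This is a finite object that is built into the reduction. Apply Lemma~\ref{lem:selmem} with $N=\lceil(k+1)/\beta\rceil$ and then $\mathcal R$. The width is $2N+O(1)\le\varepsilon k+O(1)$. An algorithm for $\SAT(\B)$ with time $2^{ck}\poly(n)$ would thus decide SAT in time $2^{c\varepsilon k}\poly(n)$ for every $\varepsilon>0$.

(3) We may assume $k\ge8$. Let $\beta=\lfloor(\log k)/3\rfloor$ and $N=\lceil(k+1)/\beta\rceil$, and use the fixed pair $U,V$ of Theorem~\ref{thm:structure}. The memory has polynomial size, constant overhead, and at most $N+\rho k^{2/3}=O(k/\log k)$ terminals. An algorithm with time $2^{o(k\log k)}\poly(n)$ would thus decide SAT in time $2^{o(k)}\poly(n)$.
\end{proof}

\begin{corollary}[Normal ASP Is the Weakest Hard Theory]\label{cor:asp}
Let $\B$ be $\omega$-categorical and not essentially finite. Then normal ASP has a width-linear reduction to $\SAT(\B)$. For $\B=(\Q,<)$, there is also a width-linear reduction in the other direction.
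\end{corollary}

\begin{proof}
Proposition~\ref{prop:asp} raises the width to $O(k\log k)$, and Theorem~\ref{thm:dichotomy}(3) lowers it to $O(k)$ again. The other direction for $(\Q,<)$ is given in Appendix~\ref{app:more}.
\end{proof}

A constraint is often given by forbidden patterns, such as closed walks, and not by a template. For a class $\mathcal P$ of finite structures, let $\SAT(\neg\mathcal P)$ ask for an assignment that satisfies the clauses and selects a structure outside $\mathcal P$. Here the selected constraints are read as a structure on the theory variables.

\begin{proposition}[\cite{BKR}]\label{prop:bkr}
Let $\mathcal P$ be a class of finite structures over a finite relational signature that is closed under homomorphisms and definable in monadic second-order logic (MSO). Then there are $\omega$-categorical templates $\B_1,\dots,\B_p$ such that a finite structure lies outside $\mathcal P$ if and only if it has a homomorphism to some $\B_i$.
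\end{proposition}

\begin{corollary}[Gap for Forbidden Patterns]\label{cor:mso}
Let $\mathcal P$ be MSO-definable and closed under homomorphisms. Then $\SAT(\neg\mathcal P)$ has a width-linear reduction to SAT, or SAT of width $k$ reduces in polynomial time to $\SAT(\neg\mathcal P)$ of width $O(k/\log k)$.
\end{corollary}

\begin{proof}
Take a shortest list $\B_1,\dots,\B_p$ as in Proposition~\ref{prop:bkr}. If all $\B_i$ are essentially finite, combine the $p$ translations of Theorem~\ref{thm:dichotomy}(1). Add a clause $s_1\vee\dots\vee s_p$, add $\neg s_i$ to each clause of the $i$-th translation, and put the variables $s_i$ into all bags.

Otherwise, say $\B_1$ is not essentially finite. As the list is shortest, for each $j>1$ some finite structure maps to $\B_1$ but not to $\B_j$. Add these structures to an instance of $\SAT(\B_1)$, on fresh variables and with guards that are forced to be true. This gives an equivalent instance of $\SAT(\neg\mathcal P)$ and raises the width by at most a constant. Now apply Theorem~\ref{thm:dichotomy}(3).
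\end{proof}

For translations into SAT, no hypothesis is needed. Let $\tr_\B(k)$ be the least $t$, possibly infinite, such that every instance of $\SAT(\B)$ of width at most $k$ has a model-preserving translation into a CNF formula of treewidth at most $t$. The formula may have any size and need not be computable. The next lemma is proved in Appendix~\ref{app:more}.

\begin{lemma}\label{lem:trans}
There is an absolute constant $\mu>0$ with the following property. If $\B$ has a memory with $m$ terminals, overhead $\kappa$, and sufficiently large capacity $w$, then $\tr_\B(m+\kappa+3)\ge\mu w$.
\end{lemma}

\begin{theorem}[Unconditional Gap]\label{thm:translation}
If $\B$ is essentially finite, then $\tr_\B(k)=O(k)$. Otherwise $\tr_\B(k)/k\to\infty$, and if $\B$ is moreover $\omega$-categorical, then $\tr_\B(k)=\Omega(k\log k)$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:dichotomy}(1). For the others, combine Lemmas~\ref{lem:selmem} and~\ref{lem:trans}. For every fixed $\beta$, the choice $N=k-O(1)$ gives $\tr_\B(k)\ge\mu\beta(k-O(1))$. In the $\omega$-categorical case, take $\beta=\lfloor(\log k)/3\rfloor$ and $N=\lfloor k/2\rfloor$.
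\end{proof}

\section{A Closer Look at the Hard Theories}

Some theories store more than $O(\log k)$ bits per variable. We now determine the exact amount for a large class of them.

\subsection{What Does a Bag Have to Remember?}

Let $\B$ be $\omega$-categorical. The \emph{type} of a tuple in $B^X$ is the set of gadgets on $X$ that it satisfies. Tuples in the same orbit have the same type, so there are finitely many types on a finite set $X$. A type is \emph{maximal} if no other type on $X$ contains it. Let $f(k)$ be the number of maximal types on $k$ variables, and let $g(k)=\log f(k)$. For $Y\subseteq X$, the restriction $p|_Y$ of a type $p$ consists of its gadgets on $Y$. Maximal types are known from the theory of cores~\cite{Bod,BHM}. We use a version without equality.

\begin{lemma}[Extension]\label{lem:types}
Let $p$ be a maximal type on $X$, and let $Y\subseteq X$. Some gadget $\gamma_p$ is satisfied by exactly the tuples of type $p$. Moreover, $p|_Y$ is maximal, and every tuple of type $p|_Y$ extends to a tuple of type $p$.
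\end{lemma}

\begin{proof}
For each type $p'\neq p$ on $X$, choose a gadget in $p\setminus p'$, and let $\gamma_p$ be their conjunction. Making the variables of $X\setminus Y$ private turns $\gamma_p$ into a gadget of $p|_Y$. So every tuple on $Y$ whose type contains $p|_Y$ extends to a tuple of type $p$. Its type is therefore exactly $p|_Y$.
\end{proof}

\begin{definition}\label{def:local}
An $\omega$-categorical template is \emph{local} if the following holds for some $r\ge\max\{\rho,2\}$ and every finite set $X$. Let $(p_Y)$ be a family of maximal types, one on each $Y\subseteq X$ with $|Y|\le r$, such that $p_Y|_{Y'}=p_{Y'}$ for $Y'\subseteq Y$. Then exactly one maximal type on $X$ restricts to all $p_Y$.
\end{definition}

\begin{example}\label{ex:local}
In $(\Q,<)$, ties in a tuple can be broken without violating any gadget. So the maximal types correspond to the $k!$ linear orders, and the template is local with $r=3$.

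Next, let $\B$ be finitely bounded and homogeneous \emph{with equality and negation}, that is, its relations include equality and are closed under complement. Two tuples in different orbits then each satisfy a constraint that the other violates. So the maximal types correspond to the orbits. To see that $\B$ is local, take $r\ge\max\{3,\rho+1\}$ large enough for finite boundedness. In a family as in Definition~\ref{def:local}, equality is an equivalence relation on $X$ that respects all relations. The quotient structure embeds into $\B$ by finite boundedness, and the orbit of the resulting tuple is unique by homogeneity. If $\B$ is infinite, it is not essentially finite by Example~\ref{ex:selectors}.
\end{example}

\begin{theorem}[Exact Cost]\label{thm:exact}
Let $\B$ be local and not essentially finite.
\begin{enumerate}
\item $\SAT(\B)$ is decidable in time $f(k)^{1+o(1)}\poly(n)$.
\item Under CNF-SETH, it is not decidable in time $f(k)^{1-\delta}\poly(n)$ for any $\delta>0$. Under pw-ETH, it is not decidable in time $f(k)^{o(1)}\poly(n)$.
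\item Unconditionally, $\tr_\B(k)=\Theta(\log f(k))$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:examples} shows some instances. For Allen's relations, a maximal type is a weak order of the $2k$ endpoints, so $(2k)!/2^k\le f(k)\le(2k)^{2k}$. The count for partial orders is due to Kleitman and Rothschild~\cite{KR}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Theory & Optimal dependence on $k$\\
\midrule
acyclicity $(\Q,<)$; equality logic $(\N,=,\neq)$ & $k^{(1\pm o(1))k}$\\
rational intervals with Allen's 13 basic relations & $k^{(2\pm o(1))k}$\\
homogeneous universal partial order & $2^{(1/4\pm o(1))k^2}$\\
homogeneous universal $j$-uniform hypergraph, $j\ge2$ & $2^{(1/j!\pm o(1))k^j}$\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem~\ref{thm:exact}, with optimality under CNF-SETH. The last two theories are taken with equality and negation.}
\label{tab:examples}
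\end{table}

For the rest of this section, $\B$ is local and not essentially finite. Let $e(k)$ be the largest number of maximal types on $Y\cup\{x\}$ with a common restriction to $Y$, over all $|Y|\le k$. The following two lemmas are proved in Appendix~\ref{app:more}.

\begin{lemma}[Growth]\label{lem:growth}
We have
\begin{itemize}
\item[(a)] $g(k+l)\ge g(k)+g(l)$;
\item[(b)] $g(k)=O(k^r)$, $g(2k)=O(g(k))$, and $g(k+1)=(1+o(1))g(k)$;
\item[(c)] $f(k)\le e(k)^k\le f(2k)$;
\item[(d)] $g(k)=\Omega(k\log k)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Listing]\label{lem:list}
The maximal types on $k$ variables, each represented by its restrictions to at most $r$ variables, can be listed in time $f(k)^{1+o(1)}$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:exact}]
Assign each clause and guarded constraint to a node whose bag contains its variables. A \emph{row} at node $t$ consists of an assignment of the Boolean variables of $\chi(t)$ and a maximal type on its theory variables. The assignment must satisfy the clauses assigned to $t$, and the type must contain the selected constraints assigned to $t$.

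We claim that a Boolean assignment is a model if and only if it extends to a choice of one row per node such that adjacent rows agree on their common variables. Given a model, take a solution of the selected constraints and a maximal type that contains its type. The restrictions to the bags are maximal by Lemma~\ref{lem:types} and give such rows. Conversely, given the rows, choose a tuple of the right type at the root and extend it downwards by Lemma~\ref{lem:types}. The result satisfies all selected constraints.

Each node has at most $2^{k+1}f(k+1)$ rows, which is $f(k)^{1+o(1)}$ by Lemma~\ref{lem:growth}(b,d). List them by Lemma~\ref{lem:list}. From the leaves upwards, delete every row that has no agreeing row at some child. With sorting, this takes time $f(k)^{1+o(1)}$ per tree edge. A model exists if and only if a row remains at the root. This proves (1).

For a translation, keep the Boolean variables, and add $\lceil g(k+1)\rceil$ variables per node that name a maximal type. Each condition on rows involves one node or two adjacent nodes, and can be written as clauses over their variables. The treewidth is $O(k+g(k+1))=O(g(k))$.
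\end{proof}

\subsection{A Matching Lower Bound for Local Theories}\label{sec:lower}

We need a memory of capacity almost $g(m)$ on $m$ terminals. Numbering all maximal types would give one, but it would have size $f(m)$, which is too large for a reduction. Instead, we read each bit from a small part of the tuple. These parts are correlated in a way that depends on the theory. We remove the correlation by hashing them one after another, in the manner of randomness extraction from block sources~\cite{CG}.

\begin{lemma}[Hashing]\label{lem:hash}
Let $W\subseteq\Sigma_1\times\dots\times\Sigma_c$ with $|W|\ge2c$, and let $H=1+\ln|W|$. There are integers $0\le\ell_i\le\log|\Sigma_i|$ with
\[
\ell_1+\dots+\ell_c\;\ge\;\log|W|-c\log(6H^2)
\]
such that, for uniformly random maps $h_i:\Sigma_i\to\{0,1\}^{\ell_i}$, the map $h_1\times\dots\times h_c$ takes $W$ onto $\{0,1\}^{\ell_1+\dots+\ell_c}$ with probability at least $1/2$.
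\end{lemma}

\begin{proof}
Consider the tree of prefixes of words in $W$. We prune it for $i=c,\dots,1$. Suppose that $N_i$ nodes of depth $i$ remain, where $N_c=|W|$. Let $n_d$ be the number of nodes of depth $i-1$ with at least $d$ remaining children. Then $\sum_{d\le|W|}n_d=N_i$ and $\sum_{d\le|W|}1/d\le H$. So some $d_i$ satisfies $d_in_{d_i}\ge N_i/H$. Keep these $N_{i-1}=n_{d_i}$ nodes, each with exactly $d_i$ children. Since $N_0=1$, we obtain $d_1\cdots d_c\ge|W|/H^c$.

Let $\ell_i=\max\{0,\lfloor\log(d_i/(3H))\rfloor\}$. Then $\log d_i-\log(6H)\le\ell_i\le\log d_i$, which gives the stated bounds. Suppose that $\ell_i>0$. The children of a remaining node of depth $i-1$ end in $d_i$ distinct symbols. The probability that $h_i$ misses a given value on these symbols is
\[
(1-2^{-\ell_i})^{d_i}\;\le\;e^{-3H}\;\le\;|W|^{-3}.
\]
There are $c$ depths, at most $|W|$ nodes per depth, and at most $|W|$ values. So with probability at least $1-c/|W|\ge1/2$, no value is missed anywhere. In that case we reach any target by walking down from the root.
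\end{proof}

\begin{lemma}[Almost Optimal Memories]\label{lem:optmem}
There is a constant $\kappa$ such that, for every $\varepsilon>0$, a randomized algorithm does the following in time $O(f(m)^\varepsilon)$ on input $m$. It outputs a list of families $(\Gamma_{i,v})$ on $m$ terminals, all of which satisfy (M1) and have overhead at most $\kappa$. For large $m$, with probability at least $1/2$, one of them is a memory of capacity at least $(1-\varepsilon)g(m)$.
\end{lemma}

\begin{proof}
Fix a constant $b\ge r$ with $\lfloor b/(2r)\rfloor\ge2/\varepsilon$, and let $m\ge b$. Split the terminals into $b$ blocks of size at most $\lceil m/b\rceil$. Let $X_1,\dots,X_c$ be the $c=\binom br$ unions of $r$ blocks, and let $\Sigma_i$ be the set of maximal types on $X_i$. As $|X_i|\le2rm/b$, Lemma~\ref{lem:growth}(a) gives $|\Sigma_i|\le f(m)^{\varepsilon/2}$. List these sets by Lemma~\ref{lem:list}.

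For $\sigma\in\Sigma_i$, let $\gamma^\sigma$ be the conjunction of the gadgets $\gamma_{\sigma|_Y}$ of Lemma~\ref{lem:types}, over all $Y\subseteq X_i$ with $|Y|\le r$. Up to renaming, these gadgets come from a fixed finite list. So $\gamma^\sigma$ has size $\poly(m)$, and its overhead is bounded by a constant $\kappa$. Tuples of type $\sigma$ satisfy $\gamma^\sigma$. By locality, distinct $\sigma,\sigma'\in\Sigma_i$ differ on some such $Y$, so no tuple satisfies both $\gamma^\sigma$ and $\gamma^{\sigma'}$.

For every vector $(\ell_1,\dots,\ell_c)$ with $0\le\ell_i\le\log|\Sigma_i|$, draw random maps $h_i:\Sigma_i\to\{0,1\}^{\ell_i}$. Output the family with positions $(i,l)$, for $i\in[c]$ and $l\in[\ell_i]$, given by
\[
\Gamma_{(i,l),v}\;=\;\{\gamma^\sigma\mid\sigma\in\Sigma_i,\ \text{the $l$-th bit of $h_i(\sigma)$ is $v$}\}.
\]
It satisfies (M1). By Lemma~\ref{lem:growth}(b), there are $\poly(m)$ vectors. The total time is $f(m)^{\varepsilon/2+o(1)}$.

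Let $W$ consist of the words $(p|_{X_1},\dots,p|_{X_c})$, for all maximal types $p$ on the $m$ terminals. The algorithm never computes $W$. Any $r$ terminals lie in one $X_i$, so locality gives $|W|=f(m)$. Take the vector from Lemma~\ref{lem:hash}. With probability at least $1/2$, every bit string is the image of some $p$, and a tuple of type $p$ shows this string. Then (M2) holds, with capacity at least $g(m)-O(\log g(m))$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
Lemmas~\ref{lem:optmem} and~\ref{lem:trans} with $m=k-\kappa-3$, together with Lemma~\ref{lem:growth}(b), give $\tr_\B(k)=\Omega(g(k))$. This completes (3).

For (2), suppose that an algorithm decides $\SAT(\B)$ in time $f(k)^{1-\delta}\poly(n)$, where $0<\delta<1$. Let $F$ have $w$ variables, with $w$ large, and let $0<\varepsilon<1/2$. Let $m^*$ be least with $(1-\varepsilon)g(m^*)\ge w$. By Lemma~\ref{lem:growth}(b,d),
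\[
m^*\le w\qquad\text{and}\qquad g(m^*)\le(1+o(1))\,w/(1-\varepsilon).
\]
Run the algorithm of Lemma~\ref{lem:optmem} on $m^*$. For each family with at least $w$ positions, apply $\mathcal R$ to $F$ and the TD with one node. Solve the resulting instances, and accept if one has a model. By Lemma~\ref{lem:correct}, none has a model if $F$ is unsatisfiable. If $F$ is satisfiable, one has a model with probability at least $1/2$. Repetition reduces this error, as well as that of the assumed algorithm.

By Lemma~\ref{lem:width}, the instances have width $m^*+O(1)$. Their number and size are at most $f(m^*)^{O(\varepsilon)}\poly(|F|)$. Using Lemma~\ref{lem:growth}(b), the total time is
\[
2^{(1-\delta+O(\varepsilon)+o(1))w}\poly(|F|),
\]
where the constant in $O(\varepsilon)$ does not depend on $\varepsilon$. For small $\varepsilon$, this is at most $2^{(1-\delta/2)w}\poly(|F|)$. We do not know $m^*$, so we try every $m\le w$ and abort each attempt that exceeds this time. The other attempts cannot produce a false model, because (M1) always holds. Hence CNF-SETH fails.

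Finally, suppose that the time is $f(k)^{o(1)}\poly(n)$. Let $F$ come with a path decomposition whose bags have size at most $w$, and proceed in the same way with this decomposition. The instances have width $2m^*+O(1)$, and $g(2m^*+O(1))=O(w)$ by Lemma~\ref{lem:growth}(b). The total time is $2^{(O(\varepsilon)+o(1))w}\poly(n)$ for every $\varepsilon>0$. Hence pw-ETH fails.
\end{proof}

If $\B$ has equality and negation, the Boolean variables are not needed for these running time lower bounds. Add one theory variable $x_0$ to all bags, and read each Boolean variable $z$ as the statement $z=x_0$ about a theory variable. The clauses produced by $\mathcal R$ have at most three literals. So the bounds already hold for plain constraint satisfaction over a fixed finite set of Boolean combinations of the relations of $\B$.

Theorem~\ref{thm:exact} also turns statements about the growth of $f$ into statements about running times. The following second gap adapts an argument known for orbit growth~\cite{Mac}.

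\begin{corollary}[A Second Gap]\label{cor:second}
If $\B$ is local and not essentially finite, then $g(k)=\Theta(k\log k)$ or $g(k)=\Omega(k^2)$. Hence $\SAT(\B)$ is decidable in time $2^{O(k\log k)}\poly(n)$ or, under pw-ETH, not in time $2^{o(k^2)}\poly(n)$.
\end{corollary}

\begin{proof}
Fix a maximal type on $Y$, where $|Y|\le k$. Each extension to a maximal type on $Y\cup\{x\}$ is determined by the answers to $O(k^{r-1})$ questions of the form ``is the restriction to $Z\cup\{x\}$ equal to $\sigma$?'' with $|Z|<r$. A set of questions is \emph{shattered} if the extensions realize all combinations of answers.

If the sizes of shattered sets are bounded over all $Y$ and all types, the Sauer--Shelah lemma gives $e(k)=k^{O(1)}$. Then $g(k)=\Theta(k\log k)$ by Lemma~\ref{lem:growth}(c,d). Otherwise, for every $d$, some $d$ questions are shattered. They involve at most $rd$ variables of $Y$, and restricting to these gives $e(rd)\ge2^d$. Then $g(2rd)\ge rd^2$ by Lemma~\ref{lem:growth}(c).
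\end{proof}

\section{Discussion and Conclusion}

Among $\omega$-categorical theories, the logarithmic saving that Hecher obtained from positive cycles is the smallest possible one beyond a constant. A theory of this kind either behaves like a finite-domain theory or contains two gadgets that play the roles of $x<y$ and $y<x$. For the hard local theories, the number of maximal types gives the treewidth of translations into SAT up to a constant factor and, under CNF-SETH, the exact exponent of the running time.

Our results concern constraints whose violation is preserved by homomorphisms. They do not cover connectivity, where algebraic methods give single-exponential algorithms~\cite{BCKN}, and a classification that includes such constraints remains open. We also do not know whether a template that is not $\omega$-categorical can have an exponent strictly between $k$ and $k\log k$. Finally, it would be interesting to find the exact cost of $\omega$-categorical templates that are not local.

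\appendix

\section{Correctness of the Reduction}\label{app:correct}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Say that node $t$ shows a literal $\lambda$ if the values of $X_t$ satisfy a gadget of $\Gamma_t(\lambda)$.

Take a model of the output, with values for the theory variables, and assume only (M1). Let $v$ be a variable of $F$, and let $\lambda\in\{v,\neg v\}$ be its true literal. By Formulas~\eqref{eq:orig}, one node whose bag contains $v$ shows $\lambda$. By Formulas~\eqref{eq:agree}, two adjacent nodes whose bags contain $v$ show a common literal of $v$. No node shows both literals, by (M1), and the nodes whose bags contain $v$ are connected. So all of them show $\lambda$, and none shows its complement. Thus every literal that is shown is true. By Formulas~\eqref{eq:clause}, every clause has a literal that is shown. Hence $F$ is satisfied.

Conversely, take a model of $F$. The sets $X_t$ are disjoint. By (M2), we can choose their values so that every node shows all true literals over its bag. Give each variable $y$ of Block~2 the value of the corresponding variable $v$. For every $\Read(\lambda,\Gamma)$ with $\lambda$ true, the terminals now satisfy a gadget of $\Gamma$. Different uses of $\Read$ have disjoint fresh variables, so all of them can be satisfied together.
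\end{proof}

\section{Remaining Proofs}\label{app:more}

\begin{proof}[Proof of the other direction in Corollary~\ref{cor:asp}]
Take an instance of $\SAT(\Q,<)$. By duplicating nodes, assume that the TD is rooted and binary, and that each guarded constraint is assigned to its own node. Guess each Boolean variable by the rules $z\leftarrow\neg\hat z$ and $\hat z\leftarrow\neg z$, and write each clause as an integrity constraint. For each guarded constraint $C=(z\to x<y)$, add $o_C\leftarrow\neg z$ and $o_C\leftarrow a_x$.

For each node $t$ and theory variable $y\in\chi(t)$, add one rule with head $a_y^t$. Its body contains $a_y^{t'}$ for each child $t'$ with $y\in\chi(t')$. It also contains $o_C$ if $C$ is assigned to $t$ and has right-hand side $y$. For the topmost node $t$ with $y\in\chi(t)$, add $a_y\leftarrow a_y^t$ and $\leftarrow\neg a_y$.

For a fixed guess, $a_y$ is derived exactly when $a_x$ has been derived for all selected constraints $x<y$. So all $a_y$ are derived if and only if the selected constraints are acyclic. The bag at $t$ needs the atoms $z,\hat z,a_y,a_y^t,a_y^{t'}$ for $z,y\in\chi(t)$ and children $t'$, and at most one $o_C$. These are at most $4(k+1)+1$ atoms.
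\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
We use the expander argument from knowledge compilation~\cite{BCMS,MW}. There are constants $\Delta$ and $0<\eta\le1/2$ such that, for all large $w$, some graph $G$ on $w$ vertices has maximum degree at most $\Delta$, and every set $A$ of at most $w/2$ vertices has at least $\eta|A|$ neighbors outside $A$. Let $F$ consist of the clauses $u\vee v$ for all edges $uv$. Apply $\mathcal R$ with the TD that has one node. The output has width at most $m+\kappa+3$. Let $F'$ be a model-preserving translation of it, of treewidth $t$. The models of $F'$ restrict to exactly the models of $F$. We show $t=\Omega(w)$ and may assume $t+1\le\eta w/8$.

By the balanced separator property of treewidth~\cite[Chapter~7]{Cyg}, the variables of $F'$ split into sets $L,S,R$ such that $|S|\le t+1$, no clause meets both $L$ and $R$, and each of $L,R$ contains at most $2w/3$ vertices of $G$. Then each of $L,R$ contains at least $w/4$ vertices. By expansion of the smaller side, at least $\eta w/4-|S|\ge\eta w/8$ edges of $G$ join $L$ and $R$. Greedily, we find among them an induced matching with $s\ge\eta w/(16\Delta^2)$ edges.

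Set exactly one end of each matching edge to false, and all other vertices to true. This gives $2^s$ models of $F$, and we extend each to a model of $F'$. Suppose that two of the extensions agree on $S$. Then the values on $L\cup S$ of either one, with the values on $R$ of the other, form a model of $F'$. One of these two combinations makes both ends of a matching edge false, a contradiction. Hence $t+1\ge|S|\ge s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We use the following observation. If a tuple has a maximal type $p$ on a subset $Y$ of its variables, then every maximal type containing the type of the whole tuple restricts to $p$ on $Y$.

(a) Concatenate tuples of given maximal types on disjoint sets, and apply the observation. In particular, $g$ is nondecreasing.

(b) Let $r\le k\le l$. By locality, a maximal type on $l$ variables is determined by a word with one coordinate for each $r$-subset. The coordinates inside a given $k$-subset take at most $f(k)$ joint values, and each coordinate lies inside $\binom{l-r}{k-r}$ such subsets. Shearer's inequality~\cite{CGFS} gives $\binom{l-r}{k-r}g(l)\le\binom lk g(k)$, that is,
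\[
g(l)\Big/\binom lr\;\le\;g(k)\Big/\binom kr .
\]
All three claims follow.

(c) The first inequality follows by adding variables one at a time. For the second, take a maximal type on $Y$, with $|Y|\le k$, that has $e(k)$ extensions, and fix a tuple of this type. For each of $k$ new variables, choose any of these extensions and realize it by Lemma~\ref{lem:types}. By the observation, the $e(k)^k$ choices lead to distinct maximal types on $|Y|+k\le2k$ variables.

(d) Theorem~\ref{thm:structure} and Lemma~\ref{lem:selmem} give a memory with at most $k$ terminals and capacity $w=\Omega(k\log k)$. For each bit string, take a tuple as in (M2) and a maximal type containing its type. Each maximal type is the type of a tuple, so these $2^w$ types are distinct by (M1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We add one variable $x$ at a time. Fix a maximal type $p$ on $Y$, with $|Y|<k$. For $Z\subseteq Y$, let $\Ext(Z)$ be the set of maximal types on $Z\cup\{x\}$ that extend $p|_Z$. It has at most $e(k)$ members. If $|Z|<r$, we read it from a fixed finite table.

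Otherwise, split $Z$ into $r$ nonempty parts $Z_1,\dots,Z_r$ of nearly equal size, and compute each $\Ext(Z\setminus Z_i)$ recursively. A subset of $Z\cup\{x\}$ with at most $r$ elements avoids $x$ or one of the parts. So by locality, the members of $\Ext(Z)$ correspond to the choices of one member from each $\Ext(Z\setminus Z_i)$ that agree where they overlap. We test all of the at most $e(k)^r$ choices.

The recursion has depth $O(\log k)$ and constant branching. Hence it takes time $e(k)^r\poly(k)$ for each $p$. By Lemma~\ref{lem:growth}(b,c), we have $\log e(k)\le g(2k)/k=O(g(k)/k)$. The total time is $f(k)\,e(k)^r\poly(k)=f(k)^{1+o(1)}$.
\end{proof}

\end{document}
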